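# Optimal Competitive Device Scheduling for Federated Learning Under Arbitrary Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over a wireless network needs a scheduler that decides how often, and at what power, each device transmits. Perazzone, Wang, Ji and Chan make these decisions by drift-plus-penalty and prove near-optimality for i.i.d. fading. We determine how far this guarantee extends when the fading is arbitrary and the benchmark is a schedule that knows the future. Let $\rho$ be the ratio of the peak to the average power limit. At its best tuning, their algorithm has competitive ratio $(2^{-4/3}\sqrt3+o(1))\rho^{1/6}$. No scheduler that is almost surely optimal on i.i.d. channels improves this order. If a fixed factor $\alpha>1$ may be lost on i.i.d. channels, the optimal ratio drops to
$$\left(\frac{81\ln\rho}{256\,(1-\alpha^{-3})}\right)^{1/3}+o(1).$$
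The lower bound covers randomized and centralized schedulers. The scheduler attaining it is deterministic and distributed, and uses no channel statistics.

## I. Introduction

Federated learning trains a shared model on data that stay on users' devices [2]. In each round, some devices send updates to an aggregator. Over a wireless uplink, choosing these devices is a compromise. Hearing from a device rarely makes the updates noisy, while hearing from it during a fade costs time and power.

Perazzone, Wang, Ji and Chan [1] turned this compromise into an optimization problem. Their convergence bound depends on the selection probabilities $q_n^t$ through the average of $1/q_n^t$. They minimize this average plus a multiple of the communication time, under peak and average power limits. Their drift-plus-penalty (DPP) scheduler comes within $O(1/V)$ of the optimum, where $V$ is a tuning parameter.

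This guarantee requires no knowledge of the fading law, but it does require the gains to be i.i.d. over time. A device that enters a building or travels away from the aggregator breaks that assumption. It should then have saved power in advance, and it must ration its savings without knowing how deep or long the fade will be.

In this paper, we find the best guarantee possible for the problem of [1] under arbitrary fading. The answer comes from a scaling property of that objective. Dividing a selection probability by $k$ and the transmit power by $k^2$ saves a factor $k^3$ in expected power, yet multiplies the cost by at most $k$. Hedging against future fades is therefore cheap, although a scheduler that is exactly optimal on i.i.d. channels cannot afford it.

Our contributions are the following.

1. We find the competitive ratio of the algorithm of [1], including its leading constant.
2. We prove a lower bound for every scheduler that loses at most a factor $\alpha$ on i.i.d. channels and a factor $c$ on all channels.
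3. We give a matching scheduler. It keeps the per-round rule of [1], lets $V$ grow, and changes the rate at which the virtual queue is served.
4. We give a variant that meets the average power limit at every horizon. At the power limits used in [1], its ratio is at most $1.62$.

Section II reviews earlier work and Section III sets up the problem. Section IV states the lower bounds, Section V develops the schedulers, and Section VI evaluates the bounds. Longer proofs are in the Appendix.

## II. Related Works

The scheduler of [1] is built on Lyapunov optimization [3], as is its journal extension [4]. Almost-sure versions of the DPP guarantee appear in [5]. For arbitrary sample paths, Neely [6] compares DPP with a benchmark that sees a fixed number of rounds ahead and meets the constraints within each such frame. Our benchmark can save power for arbitrarily long. Lemma 2 below is the standard drift argument from these works.

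Spending a budget against an unknown future is a classical online problem. Ratios logarithmic in the range of prices are known for one-way trading [7] and for revenue maximization with an inventory [8]. Buchbinder et al. [9] maximize throughput over arbitrarily varying channels. We borrow two ideas from [7]: spreading a budget log-uniformly over threshold prices, and an adversary that escalates and may stop at any time. Virtual storage units, indexed differently from ours, are used for linear costs in [10].

Other work seeks stochastic and adversarial guarantees together. Dual mirror descent achieves both for reward maximization [11], and recent work treats replenishable budgets [12]. The two goals can conflict in budgeted allocation [13]. A related trade-off, between using predictions and resisting their errors, is determined for online conversion in [14].

These results do not give a ratio for the problem of [1], in which a cost is minimized and becomes unbounded as power is withheld. To our knowledge, neither its optimal competitive ratio nor its stochastic–adversarial trade-off was known.

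## III. Problem Formulation

There are $N$ devices. In round $t=1,2,\ldots$, device $n$ has channel coefficient $h_n(t)$ and is assigned a selection probability $q_n^t$ and a power $P_n(t)$. The round cost of [1] is
$$y_0(t)=\sum_{n=1}^N\left(\frac1{Nq_n^t}+\frac{\lambda\ell\,q_n^t}{B\log_2(1+|h_n(t)|^2P_n(t)/N_0)}\right).$$
Here $\ell$ is the model size, $B$ the bandwidth, $N_0$ the noise power and $\lambda>0$ a weight. Powers are at most $P_{\max}$, and the time average of $q_n^tP_n(t)$ is at most $\bar P$. We take $\bar P$ equal across devices, as in the experiments of [1].

Measure power in units of $\bar P$, and put
$$\rho=P_{\max}/\bar P\ge1,\qquad b=N\lambda\ell\ln2/B.$$
A device's *gain* is $h=|h_n(t)|^2\bar P/N_0>0$. An *action* is a pair $(q,P)\in(0,1]\times(0,\rho]$. Its *load* is $z=qP$, and its *cost* is
$$y=\frac1q+q\,\tau_h(P),\qquad \tau_h(P)=\frac b{\ln(1+hP)}.$$
Then $y_0(t)$ is the mean of the $N$ device costs.

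A *scheduler* chooses actions from the current and past gains of all devices, possibly at random. For a fixed infinite gain sequence $\mathbf h$, let
$$J(\mathbf h)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[y_0(t)],$$
where the expectation is over the scheduler's randomness. The scheduler is *feasible* if, for every $\mathbf h$, each device's time-averaged expected load has limit superior at most $1$.

Let $J^*(\mathbf h)$ be the infimum of the same objective over action sequences that meet this constraint and are chosen with knowledge of $\mathbf h$. For i.i.d. gains, let $y^{\rm opt}$ be the benchmark of [1]. It is the least expected round cost of a rule that uses only the current gains and gives each device expected load at most $1$.

**Definition 1.** A feasible scheduler is *$(\alpha,c)$-competitive* if

- $J(\mathbf h)\le cJ^*(\mathbf h)$ for every $\mathbf h$, and
- $J(\mathbf h)\le\alpha y^{\rm opt}$ almost surely under every law that is i.i.d. over time.

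The value $\alpha=\infty$ removes the second requirement. The least $c$ satisfying the first is the *competitive ratio*.

Throughout, we write
$$\delta=1-\alpha^{-3},\qquad\Gamma=\tfrac{256}{81}(c^3-1),\qquad\Lambda=\delta\Gamma,\qquad A_h=3\Big(\frac b{4h}\Big)^{1/3}.$$
Let $\phi_h(z)$ be the least cost of an action with load at most $z$. For a *price* $\nu\ge0$, let $d_h(\nu)$ be the minimum of $y+\nu qP$. The unique minimizer is
$$P=\arg\min_{0<P'\le\rho}\{\tau_h(P')+\nu P'\},\qquad q=\min\{1,(\tau_h(P)+\nu P)^{-1/2}\},\tag{1}$$
and we denote its load by $p_h(\nu)$. This is the per-round problem that [1] solves with the Lambert $W$ function. A subscript $t$ on $\phi,d,p$ refers to the gain in round $t$.

After rescaling $V$, the DPP scheduler of [1] applies (1) at price $Z_t/V$. Its virtual queue starts at $Z_1=0$ and obeys $Z_{t+1}=\max\{Z_t+z_t-1,0\}$.

## IV. Competitive Analysis

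We begin with DPP itself. Let $\kappa=2^{-4/3}\sqrt3\approx0.687$.

**Theorem 1.** *For every $V>0$, the competitive ratio of DPP is at least*
$$\frac{\kappa\rho^{1/6}}{(1+\sqrt{3/\rho})\,(1+b/(12\rho))}.$$
*For fixed $b$ and $V\ge\rho^2$, it is at most $(\kappa+o(1))\rho^{1/6}$ as $\rho\to\infty$.*

*Proof.* See Appendix A. ∎

DPP loses because its queue keeps no record of unused power. The next theorem limits what any other design can gain.

**Theorem 2.** *There is a universal constant $K$ with the following property. If $c\ge2$, $1\le\alpha\le\infty$, and some scheduler is $(\alpha,c)$-competitive, then*
$$\rho\le K\sqrt{1+b(1+\Lambda)}\;c^6e^{\Lambda}.\tag{2}$$
*If the guarantees are required only for gains in $[h_{\min},1]$, then (2) holds with $\min\{\rho,c^2A_{h_{\min}}\}$ on the left.*

*Proof.* See Appendix B. ∎

The hard sequence alternates long, nearly constant stretches with fades that deepen and end without notice. The i.i.d. guarantee lets the scheduler save only about a fraction $\delta$ of its budget before a fade. The worst-case guarantee forces it to spend part of those savings at every depth.

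The experiments of [1] clip the gain below at $h_{\min}=(2^{1/4}-1)/\rho$. Even with this clipping, Theorem 2 gives, for fixed $b$, $c=\Omega(\rho^{1/12})$ when $\alpha=1$ and $c=\Omega((\ln\rho)^{1/3})$ for every $\alpha$.

## V. Robust Scheduling Policy

Each device runs the following construction on its own gains. For every price $\nu$ it simulates a battery that starts empty and receives one unit per round. The battery pays for the load $p_t(\nu)$ as far as it can. At low prices it simply spends its income. With $S_1(\nu)=0$, its spending $x_t(\nu)$ and level $S_t(\nu)$ are
$$x_t(\nu)=\begin{cases}1,&\nu\le1/4,\\ \min\{p_t(\nu),S_t(\nu)+1\},&\nu>1/4,\end{cases}\qquad S_{t+1}(\nu)=S_t(\nu)+1-x_t(\nu).\tag{3}$$
Put $X_t(\nu)=\int_0^\nu x_t(s)\,ds$. No battery overspends, so
$$\sum_{t\le T}x_t(\nu)\le T,\qquad\sum_{t\le T}X_t(\nu)\le\nu T.\tag{4}$$

The real device receives an *allowance* $a_t$, a weighted sum of what the batteries spend. Let $\mathrm{OPT}_T$ be the device's least total cost over $T$ rounds, given the gains in advance, subject to $\sum_{t\le k}z_t\le k$ for all $k\le T$.

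**Theorem 3.** *Let $c=(2.76+\frac{81}{256}\ln\rho)^{1/3}$. In round $t$, take the cheapest action with load at most*
$$a_t=\frac1\Gamma\int_{81/1024}^\infty\frac{X_t(\nu)}{\nu^2}\,d\nu.$$
*For every $b$, every gain sequence and every $T$,*
$$\sum_{t\le T}z_t\le T,\qquad\sum_{t\le T}y_t\le c\,\mathrm{OPT}_T.$$
*The scheduler is $(\infty,c)$-competitive.*

*Proof.* See Appendix C. ∎

To keep a guarantee on i.i.d. channels as well, we release a fraction $1-\delta$ of the budget at a constant rate and let the batteries release the rest. The resulting allowance serves the virtual queue of DPP.

**Algorithm 1: Drift-plus-penalty with a reserve**

*Input:* $\alpha,c,\rho,b$. Set $Z_1=0$ and $\bar\nu=e^\Lambda/16$. For $t=1,2,\ldots$:

1. Observe the gain and take the action (1) at price $Z_t/\sqrt t$. Let $z_t$ be its load.
2. Update the batteries (3) for $\nu\le\bar\nu$.
3. Set $a_t=1-\delta+\dfrac1\Gamma\displaystyle\int_{1/16}^{\bar\nu}\frac{X_t(\nu)}{\nu^2}\,d\nu$.
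4. Set $Z_{t+1}=\max\{Z_t+z_t-a_t,0\}$.

For $\alpha=1$ we have $a_t=1$, and this is DPP with a growing $V$.

**Theorem 4.** *Let $c\ge2$ and $1\le\alpha\le\infty$. If*
$$\rho\le2^{-12}c^6e^\Lambda,\tag{5}$$
*then Algorithm 1 is $(\alpha,c)$-competitive for every $b$. Moreover, for every gain sequence and every $T$, each device satisfies*
$$\sum_{t\le T}z_t\le T+\rho\Gamma^2\sqrt T+\rho,\qquad\sum_{t\le T}y_t\le c\,\mathrm{OPT}_T+\rho^2\sqrt T.\tag{6}$$

*Proof.* See Appendix D. ∎

Both schedulers choose probabilities from the gains alone, so the convergence bound of [1] applies to them on every fixed gain sequence.

Conditions (2) and (5) share the factor $c^6e^\Lambda$, which determines the trade-off. Let $c^*(\alpha,\rho)$ be the infimum of $c$ over all $(\alpha,c)$-competitive schedulers.

**Corollary 1.** *Fix $b$. Uniformly in $N$, $\rho\ge1$ and $\alpha\in[1,\infty]$,*
$$c^*(\alpha,\rho)=\Theta\left(\Big(\frac{\ln(1+\delta\sqrt\rho)}{\delta}\Big)^{1/3}\right),$$
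*which is read as $\Theta(\rho^{1/6})$ at $\alpha=1$. For fixed $\alpha\in(1,\infty]$ and $\rho\to\infty$,*
$$c^*(\alpha,\rho)=\Big(\frac{81\ln\rho}{256\,\delta}\Big)^{1/3}+O\Big(\frac{\ln\ln\rho}{(\ln\rho)^{2/3}}\Big).$$

*Proof.* The case $\delta=0$ is immediate from (2) and (5). Otherwise put $s=\delta\sqrt\rho$ and $v=\delta c^3$. For $c\ge2$ we have $2v\le\Lambda\le4v$.

The choice $v=64\ln(1+s)$ gives $c\ge2$ and $ve^v\ge64s$, which implies (5). Conversely, (2) gives $s\le K_bve^{3v}$ with $K_b$ depending only on $b$. Hence $\ln(1+s)\le(K_b+3)v$. Since $c^*\ge1$, the restriction $c\ge2$ affects only constants.

For the last claim, take logarithms in (2) and (5). Both thresholds lie at $\Lambda=\ln\rho+O(\ln\ln\rho)$. ∎

## VI. Numerical Evaluation

The table evaluates Theorems 1 and 3, with $b\le\rho$ in the first row. Its entries are proved bounds; we ran no training experiments.

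| $\rho$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Ratio of DPP, for any $V$, is at least | 1.16 | 1.90 | 2.89 | 6.33 |
| Ratio in Theorem 3 is at most | 1.62 | 1.71 | 1.79 | 1.93 |

At $\rho=100$, the value used in [1], the bounds do not separate the two schedulers. They do show that knowing the entire future of the channel improves on our scheduler by a factor of at most $1.62$.

To see the effect of $\alpha$, fix $c=2$ in Theorem 4. It covers $\rho\le170$ at $\alpha=1.2$, $\rho\le8\times10^4$ at $\alpha=1.5$, and $\rho\le6\times10^7$ at $\alpha=\infty$.

## VII. Conclusions and Future Works

We determined how well the scheduling problem of [1] can be solved without a fading model. DPP has the best possible order, $\rho^{1/6}$, among schedulers that are almost surely optimal on i.i.d. channels. Any fixed concession on those channels reduces the order to $(\ln\rho)^{1/3}$, and Algorithm 1 then attains the optimal ratio up to a vanishing additive term.

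These results concern the objective of [1], which uses a convergence bound in place of the training error. We did not optimize the constant $K$, and the optimal leading constant at $\alpha=1$ remains open. Objectives that couple the devices, such as the sampling constraint in [4], are another direction.

## Appendix

### A. Proof of Theorem 1

**Preliminary inequalities.**

**Lemma 1.** *For every $h>0$, the following hold.*

*(a) The function $\phi_h$ is convex, nonincreasing and at least $1$. For $k\ge1$, replacing $(q,P)$ by $(q/k,P/k^2)$ multiplies the cost by at most $k$. Hence $\phi_h(z/k^3)\le k\phi_h(z)$.*

*(b) The function $p_h$ is nonincreasing, $d_h(\nu)=d_h(0)+\int_0^\nu p_h$, and $p_h(\nu)\le\sqrt{\rho/\nu}$.*

*(c) Put $\psi=A_hz^{-1/3}$. Then $\phi_h(z)\ge\psi$. If $\psi\ge3/2$ and $z\psi\le3\rho/2$, then $\phi_h(z)\le\psi+3b/(4\psi)$.*

*Proof.* (a) In the variables $(q,z)$, the actions form a convex set. The term $q\tau_h(z/q)$ is the perspective of a convex function, so the cost is jointly convex and $\phi_h$ is convex. Concavity of the logarithm gives $\tau_h(P/k^2)\le k^2\tau_h(P)$, which proves the scaling claim.

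(b) The function $d_h$ is a minimum of affine functions with slopes in $(0,\rho]$, and $p_h(\nu)$ is a supergradient. By (1), $qP\le\sqrt{P/\nu}$.

(c) We use $1/s\le1/\ln(1+s)\le1/s+1/2$. If $qP\le z$, the AM–GM inequality gives
$$y\ge\frac1{2q}+\frac1{2q}+\frac{bq^2}{hz}\ge\psi.$$
For the upper bound, take $q=3/(2\psi)$ and $P=2z\psi/3$. ∎

**Lemma 2.** *Let $0<a_{\min}\le a_t\le\rho$, and let $V_t>0$ be nondecreasing. Apply (1) at price $\nu_t=Z_t/V_t$, where $Z_1=0$ and $Z_{t+1}=\max\{Z_t+z_t-a_t,0\}$. Then $Z_{t+1}\le\rho V_t/a_{\min}^2+\rho$. For any actions with costs $\tilde y_t$ and loads $\tilde z_t$,*
$$\sum_{t\le T}y_t\le\sum_{t\le T}\Big(\tilde y_t+\nu_t(\tilde z_t-a_t)+\frac{\rho^2}{2V_t}\Big).\tag{7}$$

*Proof.* By Lemma 1(b), the queue cannot grow when $\nu_t\ge\rho/a_{\min}^2$. Otherwise it grows by at most $\rho$. This proves the first claim.

Next, $Z_{t+1}^2-Z_t^2\le2Z_t(z_t-a_t)+\rho^2$. Divide by $2V_t$ and sum. The left side has nonnegative sum because $V_t$ is nondecreasing. Combining this with $y_t+\nu_tz_t\le\tilde y_t+\nu_t\tilde z_t$ gives (7). ∎

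**Lower bound.** Give all devices the same gains. Let $r=\sqrt{\rho/3}$ and $T_k=(k+2)!$. In the $n_k=\lfloor T_k/r\rfloor$ rounds after each $T_k$, set $h=b/(2\rho^2)$. Call these rounds faded. In every other round $t$, set $h=t^2$.

An offline schedule uses $(q,P)=((3\rho)^{-1/2},\rho)$ in faded rounds, with load $r$ and cost at most $5r+b/(6r)$. Elsewhere it uses $(1,1/t)$, with load tending to $0$ and cost tending to $1$. At most $T/r+o(T)$ of the first $T$ rounds are faded. The schedule is therefore feasible, and $J^*\le6+b/(2\rho)$.

By Lemma 2, the total load of DPP during fade $k$ is at most $n_k+\rho(V+1)$. By Lemma 1(c) and Jensen's inequality, its cost there is at least $(1-o(1))n_kA$, where $A=3(\rho^2/2)^{1/3}$. Thus $J\ge A/(r+1)$. The bound follows from $A/(6r)=\kappa\rho^{1/6}$.

**Upper bound.** For any action with cost $y$ and load $z$, put $u=1/q$ and $v=y-u$. Then $b/h\le u^2vz$ and $uz\le\rho$. Since $(2u)^{1/2}(3v)^{1/3}(6z)^{1/6}\le u+v+z$,
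$$A_h\le3\cdot4^{-1/3}\rho^{1/6}u^{1/2}v^{1/3}z^{1/6}\le\kappa\rho^{1/6}(y+z).$$
Let $U=\rho^{1/10}$, with $\rho$ large enough that $U\ge2$. There are three cases.

- If $U\le A_h\le3\rho/2$, Lemma 1(c) gives $\phi_h(1)\le A_h+b$ and $y+z\ge A_h^{3/4}\ge U^{3/4}$.
- If $A_h<U$, monotonicity in $h$ gives $\phi_h(1)\le U+b$.
- If $A_h>3\rho/2$, then (1) gives $p_h(0)\le\sqrt{h\rho^3/b}\le\sqrt2$. Hence $\phi_h(1)\le2^{1/6}d_h(0)\le2y$.

Since $y\ge1$, in every case
$$\phi_h(1)\le\frac{\kappa\rho^{1/6}}{1-U^{-3/4}}\,(y+z-1)+(U+b)y.$$
Average this along any feasible offline schedule. The average of $z-1$ has nonpositive limit superior. By (7), the average cost of DPP exceeds the average of $\phi_t(1)$ by at most $\rho^2/(2V)\le1\le J^*$. This proves the claim. ∎

### B. Proof of Theorem 2

Let $H=\rho/c^6$, or $H=\min\{\rho/c^6,A_{h_{\min}}/c^4\}$ in the restricted case. Put
$$\eta=\frac1{1+\Lambda},\qquad A_0=8\sqrt{1+b/\eta},\qquad R=\ln\frac H{A_0}.$$
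We must show that $R\le\Lambda+O(1)$ with a universal constant, so we may assume $R>3$. By Lemma 1(c),
$$\phi_h(z)\le(1+\eta)\psi\quad\text{if }\psi=A_hz^{-1/3}\ge A_0\text{ and }z\psi\le\rho.\tag{8}$$

Below, the scheduler's cost and load are averaged over the devices and over its randomness. When all devices have gain $h$, convexity shows that these averages still satisfy $y\ge\phi_h(z)$.

**Step 1: the quiet gain.** Define $h_0$ by $A_{h_0}=A_0$; then $h_0<1$. We claim that
$$\phi_{h_0}(z)\ge\phi_{h_0}(1)\,z^{-1/(3+3\eta)}\qquad(0<z\le1).\tag{9}$$
Let $(q,P)$ attain $y=\phi_{h_0}(z)$. By (8), $zy\le2A_0$. Using $y\ge1/q$, $y\ge bq^2/(h_0z)$ and $b/h_0=4A_0^3/27$, we obtain
$$P\le2A_0<\rho,\qquad q^2\le\frac{27}{2A_0^2}<1,\qquad s:=h_0P\le\frac{27b}{2A_0^2}\le\frac\eta4.$$
So $(kq,k^2P)$ is an action for $k$ slightly above $1$, and its load is at most $k^3z$. The derivative of its cost at $k=1$ is
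$$-\frac1q+q\tau_{h_0}(P)\Big(1-\frac{2s}{(1+s)\ln(1+s)}\Big)\le-(1-2s)y\le-\frac y{1+\eta}.$$
Hence the right derivative of $\ln\phi_{h_0}$ with respect to $\ln z$ is at most $-1/(3+3\eta)$. Integrating gives (9).

**Step 2: one fade.** Fix an integer $M$, and define
$$m_j=A_0^{3/4}e^{3Rj/(4M)}\quad(0\le j\le M),\qquad w_0=m_0,\qquad w_j=c^3\sqrt H\,m_j^{1/3}\quad(j\ge1).$$
Then $m_M^{4/3}=H$ and $w_j\ge m_j$. Define the gain $h_j$ by $A_{h_j}=w_j^{4/3}$. Since $A_0\le A_{h_j}\le c^4H$, these gains are allowed in the restricted case.

A *fade after round $T$* runs through levels $j=1,\ldots,M$. At level $j$, all devices have gain $h_j$ for $\lceil T(m_j-m_{j-1})/w_j\rceil$ rounds. The whole fade lasts at most $\sigma T+M$ rounds, where
$$\sigma=\frac1{c^3\sqrt H}\int_0^{m_M}m^{-1/3}\,dm=\frac3{2c^3}.$$

Let $TC_j$ and $TE_j$ be the scheduler's total cost and load at level $j$. Lemma 1(c) and Jensen's inequality give
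$$E_j\ge\frac{(m_j-m_{j-1})^4}{C_j^3}=\frac{\theta^4}{\gamma_j^3},\qquad\text{where }\theta=1-e^{-3R/(4M)},\quad\gamma_j=C_jm_j^{-4/3}.$$
Put $c'=c(1+2\eta)(1+\sigma)$, and suppose that
$$C_1+\dots+C_j\le c'm_j^{4/3}\quad\text{for all }j\le M.\tag{10}$$
Summation by parts gives $\sum_j\gamma_j\le c'\big(1+(M-1)(1-e^{-R/M})\big)\le c'(1+R)$. By Jensen's inequality,
$$\sum_jE_j\ge E^*:=\frac{(M\theta)^4}{c'^3(1+R)^3}.\tag{11}$$

**Step 3: the infinite sequence.** We show that
$$E^*\le(1+\eta)\delta+\sigma.\tag{12}$$
Suppose not. We build $\mathbf h$ in epochs $k=1,2,\ldots$, each consisting of a quiet phase and a fade.

For epoch $k$, consider the following i.i.d. law. Each device independently has gain $h_0$ with probability $1-1/(2Nk)$, and otherwise a uniformly chosen gain from $h_1,\ldots,h_M$. Under this law $y^{\rm opt}\le\phi_{h_0}(1)+O(1/k)$, and the finite history built so far has positive probability. So, for finite $\alpha$, almost every i.i.d. continuation of that history satisfies $J\le\alpha y^{\rm opt}$.

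Call a round of the continuation *exceptional* if some gain differs from $h_0$. Each round is exceptional with probability at most $1/(2k)$. By the maximal ergodic inequality, with probability at least $1/2$, exceptional rounds make up at most a fraction $1/k$ of every initial segment.

Fix a continuation with both properties. End the quiet phase at a round $T_k\ge k$ that is at least $k$ times the length of the earlier history. Take $T_k$ large enough that the average cost up to it is at most $\alpha y^{\rm opt}+1/k$.

In all but $O(T_k/k)$ of the first $T_k$ rounds, every gain is $h_0$. By Jensen's inequality, the mean load $\bar z$ in those rounds satisfies $\phi_{h_0}(\bar z)\le\alpha\phi_{h_0}(1)+o(1)$ as $k\to\infty$. By (9), the total load up to $T_k$ is at least
$$\big((1-\delta)^{1+\eta}-o(1)\big)T_k\ge\big(1-(1+\eta)\delta-o(1)\big)T_k.\tag{13}$$
For $\alpha=\infty$, we omit the cost conditions, and (13) is trivial.

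Now consider the scheduler's expected response to a full fade after $T_k$. If (10) fails, end the fade after the first level $j_k$ at which it fails. By causality, the response up to that point is unchanged. If (10) holds, use the full fade.

In the second case, (11) and (13) show that the average load at the end of the epoch is at least
$$\frac{1-(1+\eta)\delta+E^*}{1+\sigma}-o(1).$$
The fraction exceeds $1$ because (12) fails. Feasibility therefore allows only finitely many such epochs. Let $j^*=\limsup_kj_k$ and $m_*=m_{j^*}$. Considering the ends of the epochs with $j_k=j^*$, we get
$$J(\mathbf h)\ge\frac{c'm_*^{4/3}}{1+\sigma}=c(1+2\eta)m_*^{4/3}.\tag{14}$$

**Step 4: the offline schedule.** Give weight $0$ to exceptional rounds, and weight $w_j$ to other rounds with gain $h_j$. For large $k$ and $T_k\le T<T_{k+1}$, the total weight up to $T$ is at most
$$m_0T+(m_*-m_0)T_k+o(T)\le m_*T+o(T).$$

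Exceptional rounds have density zero, and only finitely many other rounds have a level above $j^*$. In all these rounds use the action $(1,1)$, whose cost is bounded. In each remaining round, with gain $h_j$, use the cheapest action with load at most $z=w_j/m_*$.

This schedule is feasible. Also $\psi=w_jm_*^{1/3}\ge A_0$ and $z\psi=w_j^2m_*^{-2/3}\le c^6H\le\rho$, so (8) applies. It gives $J^*(\mathbf h)\le(1+\eta)m_*^{4/3}$. Together with (14), this contradicts $J\le cJ^*$ and proves (12).

**Step 5: conclusion.** Let $M\to\infty$, so that $M\theta\to3R/4$. Since $R^4/(1+R)^3\ge R-3$, inequality (12) yields
$$R\le3+(1+2\eta)^4(1+\sigma)^3\,\tfrac{256}{81}\big(\delta c^3+\tfrac32\big)\le3+(1+2\eta)^4(1+\sigma)^3(\Lambda+8).$$
We have $\eta,\sigma\le1$, $\eta\Lambda\le1$ and $\sigma\Lambda\le5$. The right side is therefore $\Lambda+O(1)$. ∎

### C. Proof of Theorem 3

Define the *charge* of round $t$ by $\Delta_t=d_t(\rho)-X_t(\rho)$. We have $x_t\le p_t$ for $\nu>1/4$. Equality holds for $\nu\ge\rho$, where $p_t\le1$. Hence
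$$d_t(\nu)-X_t(\nu)\le\Delta_t\qquad(\nu\ge1/4).\tag{15}$$

**Lemma 3.** $\sum_{t\le T}\Delta_t\le\mathrm{OPT}_T$.

*Proof.* Let $z_t^*$ be the loads of a schedule allowed in the definition of $\mathrm{OPT}_T$. Fix $\nu>1/4$, and let $k\le T$ be the last round with $x_k(\nu)<p_k(\nu)$, or $0$ if there is none. The battery is empty after round $k$, so $\sum_{t\le k}x_t(\nu)=k\ge\sum_{t\le k}z_t^*$. Therefore
$$\sum_{t\le T}\big(p_t(\nu)-x_t(\nu)\big)\le\sum_{t\le k}\big(p_t(\nu)-z_t^*\big)\le\sum_{t\le T}\big(p_t(\nu)-z_t^*\big)^+.$$
For $\nu\le1/4$, the same holds with $k=T$. Integrating over $[0,\rho]$ gives
$$\sum_{t\le T}\Delta_t\le\sum_{t\le T}\Big[d_t(0)+\int_0^\rho\big(p_t(\nu)-z_t^*\big)^+d\nu\Big].$$
Since $p_t$ is nonincreasing, each bracket equals $d_t(\nu')-\nu'z_t^*$ for some $\nu'\in[0,\rho]$. This is at most $\phi_t(z_t^*)$. ∎

The next lemma shows that a round can cost more than $c$ times its charge only if the batteries spend heavily in it. We omit the subscript $t$.

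**Lemma 4.** *Let $c>4/3$ and $a>0$, and suppose that $D:=\phi(a)/c>\Delta$. Put*
$$\mu=\frac{27D}{256c^3a},\qquad\Psi(\nu)=D\min\{c,(\nu/\mu)^{1/4}\}.$$
*Then $d\ge\Psi$, $d(0)<4D/3$ and $\mu>81/1024$. Also $X\ge\Psi-D$, with strict inequality for $\nu\ge1/4$, and*
$$\int_\mu^\infty\frac{\Psi(\nu)-D}{\nu^2}\,d\nu=\Gamma a.\tag{16}$$

*Proof.* An action with load $z\le a$ costs at least $cD$. An action with load $z>a$ costs at least $cD(a/z)^{1/3}$, by Lemma 1(a). The AM–GM inequality gives
$$cD(a/z)^{1/3}+\nu z\ge\big(\tfrac{256}{27}c^3D^3a\nu\big)^{1/4}=D(\nu/\mu)^{1/4}.$$
Thus $d\ge\Psi$. By (15), $X>\Psi-D$ for $\nu\ge1/4$.

Also by (15), $D>d(0)-1/4\ge3/4$, so $d(0)<4D/3$. Since $X(1/4)=1/4$, we have $\Psi(1/4)<D+1/4<4D/3<cD$. Therefore
$$D(4\mu)^{-1/4}<D+1/4<4D/3,$$
which gives $\mu>81/1024$.

The function $(D+\nu)\nu^{-1/4}$ decreases on $(0,D/3]$, which contains $(0,1/4]$. The last display thus gives $D+\nu\ge D(\nu/\mu)^{1/4}$ for $\nu\le1/4$. This proves $X\ge\Psi-D$ there.

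Finally, integration by parts shows that the integral in (16) equals
$$\frac D{4\mu}\int_1^{c^4}s^{-7/4}\,ds=\frac{D(1-c^{-3})}{3\mu}=\Gamma a.\qquad∎$$

We now prove the theorem. By (4) and Lemma 1(b), $\sum_{t\le T}X_t(\nu)\le T(2\sqrt{\rho\nu}-\rho)$ for $\nu\ge\rho$. Using (4) for $\nu\le\rho$, the choice of $c$ gives
$$\sum_{t\le T}a_t\le\frac T\Gamma\Big(\ln\frac{1024\rho}{81}+3\Big)\le T.$$
If $\phi_t(a_t)>c\Delta_t$, Lemma 4 gives $\Gamma a_t\ge\int_\mu^\infty X_t(\nu)\nu^{-2}d\nu>\Gamma a_t$, which is impossible. So $y_t\le c\Delta_t$, and Lemma 3 gives the cost bound.

It remains to compare $\mathrm{OPT}_T$ with $J^*$. Take any schedule allowed in the definition of $J^*$, with loads $\tilde z_t$ and costs $\tilde y_t$ at one device, and let $k>1$. There is a $t_0$ such that $\sum_{t\le T}\tilde z_t\le k^3T$ for all $T\ge t_0$. Divide all loads by $k^3$, and cap the first $t_0$ of them at $1$. All prefix constraints now hold, and Lemma 1(a) gives
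$$\mathrm{OPT}_T\le k\sum_{t\le T}\tilde y_t+O(1).\tag{17}$$
Average over devices, let $T\to\infty$, and then let $k\downarrow1$. ∎

### D. Proof of Theorem 4

By (4), $\sum_{t\le T}a_t\le T(1-\delta+\Lambda/\Gamma)=T$. Clearly $a_t\le\rho$. If $\bar\nu\le1/4$ then $a_t=1$, and otherwise $a_t\ge(\ln4)/\Gamma$. Since $\Gamma>22$, in both cases $a_t\ge1/\Gamma$.

**Each round satisfies $\phi_t(a_t)\le c\Delta_t$.** Suppose not. Use the notation of Lemma 4 with $a=a_t$, and put
$$u=\ln(\bar\nu/\mu),\qquad m=\min\{1,2a\}.$$

First we bound $a$. Since $c\ge2$, Lemmas 4 and 1(b) give
$$2D\le d(16\mu)\le\tfrac43D+8\sqrt{\rho\mu}.$$
So $D\le12\sqrt{\rho\mu}$. Substituting $D=\frac{256}{27}c^3a\mu$ and using (5), we get $a^2\mu\le2\rho/c^6\le\bar\nu/128$. Hence
$$a\le e^{u/2}/10.\tag{18}$$

Next we show that
$$X(\nu)\ge m\nu\qquad(0<\nu\le\mu).\tag{19}$$
This is clear for $\nu\le1/4$. For larger $\nu$, if $X(\nu)\ge D/2$ then $X(\nu)/\nu\ge D/(2\mu)\ge2a$. Otherwise (15) gives $d(\nu)<3D/2$, and concavity gives
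$$p(\nu)\ge\frac{d(16\mu)-d(\nu)}{16\mu-\nu}\ge\frac D{32\mu}=\frac8{27}c^3a\ge2a.$$
Since $p$ is nonincreasing and $x\ge\min\{1,p\}$, we have $x\ge m$ on $[0,\nu]$. This proves (19).

If $u\le0$, then (19) covers the whole range of integration in Algorithm 1, so $a\ge1-\delta+m\delta\ge m$. But (18) gives $m=2a$, a contradiction.

Now let $u>0$. By Lemma 4,
$$\Lambda-u=\ln(16\mu)>\ln(81/64)>1/5.\tag{20}$$
By (19), the interval $[1/16,\mu]$ contributes at least $m(\Lambda-u)$ to the integral defining $a$. The part of (16) beyond $\bar\nu$ is at most
$$\frac{4D}{3\mu}e^{-3u/4}=\frac{4c^3}{c^3-1}\,\Gamma a\,e^{-3u/4}\le5\Gamma a\,e^{-3u/4}.$$
So $[\mu,\bar\nu]$ contributes at least $\Gamma a\,(1-\min\{1,5e^{-3u/4}\})$. Add the two contributions, and use $1-\delta+m\delta\ge m$ and $a/m=\max\{a,1/2\}$. This gives
$$1-\frac u\Gamma\le\max\{a,\tfrac12\}\,\min\{1,5e^{-3u/4}\}.\tag{21}$$

By (18), the right side is at most $1/2$, so $u\ge\Gamma/2>11$. For such $u$, the right side is at most $\frac12e^{-u/4}<1/22$, so in fact $u>21$. On the other hand, (20) gives $\Gamma>u+1/5$. The left side of (21) therefore exceeds $1/(5u+1)$, which is larger than $\frac12e^{-u/4}$ for $u>21$. This contradiction proves the claim.

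**Arbitrary gains.** Apply Lemma 2 with $V_t=\sqrt t$ and $a_{\min}=1/\Gamma$. The load bound in (6) follows from $\sum_{t\le T}z_t\le\sum_{t\le T}a_t+Z_{T+1}$.

In (7), take the cheapest action with load at most $a_t$. By the claim and Lemma 3,
$$\sum_{t\le T}y_t\le\sum_{t\le T}\phi_t(a_t)+\rho^2\sqrt T\le c\,\mathrm{OPT}_T+\rho^2\sqrt T.$$
Thus the scheduler is feasible, and (17) gives $J\le cJ^*$.

**I.i.d. gains.** Let $\alpha$ and $y^{\rm opt}$ be finite. Take any rule allowed in the definition of $y^{\rm opt}$, and scale its actions as in Lemma 1(a) with $k=\alpha$. Its costs grow by a factor of at most $\alpha$, and its loads satisfy $\mathbb E\tilde z_t\le\alpha^{-3}=1-\delta\le a_t$. Therefore
$$\nu_t(\tilde z_t-a_t)\le\nu_t(\tilde z_t-\mathbb E\tilde z_t).$$
The price $\nu_t$ is bounded and depends only on earlier gains. The terms on the right are thus bounded martingale differences, and their sum is $o(T)$ almost surely.

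By (7) and the strong law of large numbers, $J$ is almost surely at most $\alpha$ times the rule's expected round cost. Taking a sequence of rules whose costs approach $y^{\rm opt}$ completes the proof. ∎

## References

[1] J. Perazzone, S. Wang, M. Ji, and K. S. Chan, "Communication-efficient device scheduling for federated learning using stochastic optimization," *IEEE INFOCOM*, 2022. arXiv:2201.07912.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] J. B. Perazzone, S. Wang, M. Ji, and K. Chan, "Communication-efficient device scheduling for federated learning using Lyapunov optimization," arXiv:2503.00569, 2025.

[5] M. J. Neely, "Queue stability and probability 1 convergence via Lyapunov optimization," arXiv:1008.3519, 2010.

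[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *IEEE CDC*, 2010.

[7] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[8] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, 2019.

[9] N. Buchbinder, L. Lewin-Eytan, I. Menache, J. Naor, and A. Orda, "Dynamic power allocation under arbitrary varying channels: An online approach," *IEEE/ACM Trans. Networking*, vol. 20, 2012.

[10] L. Yang, M. H. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, and W. S. Wong, "Online linear optimization with inventory management constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, 2020.

[11] S. R. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, vol. 71, 2023.

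[12] E. F. Chiefari, F. E. Stradi, and A. Marchesi, "Online resource allocation with replenishable budgets," arXiv:2609.35384, 2026.

[13] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam, "Simultaneous approximations for adversarial and stochastic online budgeted allocation," *ACM-SIAM SODA*, 2012.

[14] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang, "Pareto-optimal learning-augmented algorithms for online conversion problems," *NeurIPS*, 2021.
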